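\documentclass[10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\veps}{\varepsilon}

\begin{document}
\parindent=0pt
\parskip6pt

\title{The limits of obedience in sender-receiver games\\ with multiple stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aradhye, Flesch, Staudigl and Vermeulen showed that a patient receiver who selects one term of an iid sequence obeys a sender who ranks the states as he does, even if their cardinal payoffs are very different. We determine how far this extends when the receiver selects several terms and payoffs are additive.

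For a finite horizon without discounting, we classify all downward-closed constraints on the selected set. A responsive Perfect Bayesian Equilibrium exists for every arrival order and all continuous, strictly increasing payoff functions vanishing at zero if and only if the constraint is a direct sum of uniform matroids and copies of one exceptional matroid on four elements. This equilibrium is then unique and gives the sender his optimum. Every other constraint contains one of seven counterexamples, each with at most five elements.

For the infinite horizon with $k$ selections and discount factor $\delta$ close to one, we bound the values of $k$ at which the receiver obeys. With uniform states, a quadratic sender payoff and a linear receiver payoff, the largest such $k$ is asymptotic to $c/(1-\delta)$, where $c\approx1.082$. In the same game, once $k\ge4.1/(1-\delta)$, no Nash equilibrium gives the sender his optimum.
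\end{abstract}

JEL Classification: C73; D82; D83

\emph{Keywords:} Sender-receiver games, Multiple stopping, Cheap talk, Matroids

\section{Introduction}

An employer who cannot judge candidates has to rely on an expert. The two may agree on which of two candidates is better and still disagree on whether a given candidate is good enough. Aradhye, Flesch, Staudigl and Vermeulen \cite{AFSV} model this situation as a stopping game. The expert (sender) sees iid states one at a time and advises the employer (receiver) whether to stop. They call an equilibrium responsive if the advice always affects the receiver's decision. For a finite horizon and patient players, they find that there is exactly one responsive Perfect Bayesian Equilibrium (PBE). It is the \emph{regular strategy profile}, in which the sender recommends his own optimal stopping rule and the receiver complies.

Without discounting, this conclusion needs no relation between the two payoff functions except that both are increasing. It is natural to ask whether ordinal agreement is responsible for it, or whether it is special to a single hire. We therefore let the receiver hire several candidates, subject to a constraint on the set of hires.

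A new conflict appears. Each hire changes the standards that the sender applies afterwards, and the receiver cares about these standards. He may even hire a candidate he knows to be bad, in order to make the sender more selective. We identify exactly which constraints allow this conflict to destroy the equilibrium.

\subsection{Our contribution}

Throughout, states are iid, payoffs are additive over hires, and the payoff functions satisfy the assumptions of \cite{AFSV}. For a finite horizon without discounting, we prove the following.
\begin{itemize}
\item[(i)] Under cumulative quotas, which bound the number of hires made by each date, the regular strategy profile is the unique responsive PBE. This includes hiring $k$ out of $T$ candidates (Theorem \ref{thm:quota}).
\item[(ii)] A downward-closed constraint admits a responsive PBE for all arrival orders and all payoff functions if and only if it splits into independent groups of two kinds: groups with a cap on the number of hires, and groups of four from which any two may be hired except for one pair (Theorem \ref{thm:char}).
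\item[(iii)] The rule ``hire at most two candidates, from different departments'' can already fail with five candidates. With an odd number $T\ge5$ of candidates, one act of disobedience can multiply the receiver's conditional payoff by almost $(T+1)/4$ (Theorem \ref{thm:factor}).
\end{itemize}
The negative statements in (ii) and (iii) concern responsive equilibria and the regular strategy profile. They do not rule out equilibria that rest on a threat to stop communicating; see Section \ref{sec:conclude}.

For the infinite horizon with $k$ identical vacancies and discount factor $\delta$, Theorem \ref{thm:inf} gives bounds on $k$ for general payoff functions. For uniform states $\theta$, it has the following consequences.
\begin{itemize}
\item[(iv)] If the sender's payoff is $\theta^p$ and the receiver's is $\theta^q$, then one level of patience makes the regular strategy profile a PBE for every $k$ if and only if $p\le q$.
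\item[(v)] Let $p=2$ and $q=1$, as in the main example of \cite{AFSV}, and let $\delta\to1$. The regular strategy profile is a PBE exactly up to $k=(c+o(1))/(1-\delta)$, where $c\approx1.082$. For $k\ge4.1/(1-\delta)$, no Nash equilibrium gives the sender his optimum, whatever messages and threats are used.
\end{itemize}

\subsection{Related literature}

The closest work is \cite{AFSV}. We take from it the model with one hire, the notions of responsive and regular strategies, and the backward induction behind uniqueness. Theorem \ref{thm:quota} extends the conclusion of its Theorem 3, and Theorem \ref{thm:inf} limits the extension of its Theorem 5.\footnote{Numbers of theorems and examples in \cite{AFSV} refer to the arXiv version.} We know of no earlier analysis of this game with several hires.

Cheap talk goes back to Crawford and Sobel \cite{CS}. Dynamic versions are studied in \cite{RSV,Jain}, where today's action does not restrict future actions. The idea that agreement on rankings can sustain communication or delegation across many decisions appears in Chakraborty and Harbaugh \cite{CH} and Frankel \cite{Frankel}. Hahn, Hoefer and Smorodinsky \cite{HHS} study online hiring with a sender who can commit. Bechtel and Dughmi \cite{BD} study delegation under matroid and other constraints with a principal who can commit. These two papers seek approximation guarantees, whereas we ask for exact incentive compatibility without commitment.

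The sender's problem under a cap is a sequential assignment problem, and the recursion for his thresholds in the proof of Theorem \ref{thm:quota} is that of Derman, Lieberman and Ross \cite{DLR}. We evaluate the same thresholds with a second payoff function. Cumulative quotas are the lattice path matroids of Bonin, de Mier and Noy \cite{BMN}. For standard facts on matroids we refer to Oxley \cite{Oxley}.

Sections \ref{sec:model} and \ref{sec:reg} set up the game and the regular strategy profile. The theorems are stated in Sections \ref{sec:fin} and \ref{sec:inf}, and the counterexamples are computed in Section \ref{sec:ex}. Section \ref{sec:conclude} discusses their scope. Section \ref{sec:proofs} and the Appendix contain the proofs.

\section{The model}\label{sec:model}

\subsection{The game}

A \emph{constraint} is a nonempty family $\I$ of subsets of a finite set of candidates that is closed under taking subsets. The candidates arrive in a commonly known order, and we label them $1,\dots,T$ accordingly.

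Candidate $t$ has a state $\theta^t$. The states are independent and uniform on $[0,1]$. At period $t$ the sender privately observes $\theta^t$ and sends the message $m_h$ (hire) or $m_p$ (pass). The receiver then publicly and irrevocably hires or passes. The set $B$ of all hires must belong to $\I$. The sender and the receiver obtain, respectively,
\[
\sum_{t\in B}\delta^{t-1}f(\theta^t)\qquad\text{and}\qquad\sum_{t\in B}\delta^{t-1}g(\theta^t),
\]
where $\delta\in(0,1]$. The functions $f$ and $g$ are \emph{admissible}: they are continuous and strictly increasing, with $f(0)=g(0)=0$.

If $C$ is the set hired before period $t$, the \emph{position} at period $t$ is the constraint $\A=\{B\subseteq\{t,\dots,T\}:B\cup C\in\I\}$ on the remaining candidates. Passing and hiring lead, respectively, to
\[
\A^0=\{B\in\A:t\notin B\}\qquad\text{and}\qquad\A^1=\{B\setminus\{t\}:t\in B\in\A\}.
\]
Note that $\A^1\subseteq\A^0$. If $\A^1$ has no members, candidate $t$ is \emph{blocked} and is passed automatically. If $\A^1=\A^0$, candidate $t$ is \emph{costless} and is hired automatically. Otherwise the position is \emph{contested}. Messages are sent only at contested positions. When $\I$ consists of the sets of size at most one, this is the finite horizon game of \cite{AFSV}, including its forced stop at period $T$.

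In the infinite horizon game, one candidate arrives at every period, $\delta<1$, and play ends once $k$ candidates have been hired. Both actions are always available.

\subsection{Strategies and Perfect Bayesian equilibrium}

The receiver's history consists of the past messages and actions. The sender's history also contains the past states. Strategies may be mixed and may depend measurably on the whole history. A strategy profile is a \emph{PBE} if, at the start of each period and after each of his histories, neither player can raise his expected continuation payoff. The receiver's belief about past states follows Bayes' rule where possible, and is otherwise arbitrary.

A PBE is \emph{responsive} if, after every history that leads to a contested position, the receiver hires with strictly higher probability after $m_h$ than after $m_p$. In statements about uniqueness, we identify strategies that differ, at each history, only on a null set of current states.

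\subsection{Terminology for constraints}

The \emph{direct sum} of constraints on disjoint groups of candidates requires each of them to hold in its own group. The groups may be interleaved in the arrival order. A \emph{minor} of $\I$ is a constraint $\{B\subseteq F:B\cup C\in\I\}$, where $C\in\I$ and $F$ is a set of candidates disjoint from $C$.

A constraint is a \emph{matroid} if, whenever $B,B'\in\I$ and $|B|<|B'|$, some element of $B'\setminus B$ can be added to $B$ within $\I$. Its maximal sets are its \emph{bases}, and their common size is its \emph{rank}. The complements of the bases are the bases of the \emph{dual} matroid $\I^*$. In a matroid, blocked and costless candidates are the loops and coloops of the position. Hence the possible final sets of hires are exactly the bases.

A matroid is \emph{uniform} if it only caps the number of hires. A \emph{cumulative quota} consists of all subsets of the members of a nonempty family
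\[
\B=\{B:\ \ell_t\le|B\cap\{1,\dots,t\}|\le u_t\text{ for }t=1,\dots,T\},\qquad\ell_T=u_T.
\]
The members of $\B$ correspond to the lattice paths between a lowest and a highest path, so they are the bases of a matroid \cite{BMN}. A uniform matroid is a cumulative quota in every order.

We describe small matroids of rank two by words. The word lists the departments of the candidates in order of arrival, and the rule is to hire at most two candidates, from different departments. Let
\[
Q=\mathsf{aabc},\qquad M_1=\mathsf{abbcc},\qquad M_2=\mathsf{abbcd},\qquad M_3=\mathsf{abaac}.
\]
Let $M_0$ be the constraint on three candidates with maximal sets $\{1\}$ and $\{2,3\}$.

\section{The regular strategy profile}\label{sec:reg}

The \emph{sender's optimum} is the value of the problem in which he takes the hiring decisions himself. In the \emph{regular strategy profile}, the sender recommends the optimal decision in that problem after every history, and the receiver always obeys. The receiver's expected payoffs from a candidate below and above a threshold $x$ are
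\[
V(x)=\frac1x\int_0^xg\qquad\text{and}\qquad W(x)=\frac1{1-x}\int_x^1g.
\]
These functions are continuous and strictly increasing on $(0,1]$ and $[0,1)$, respectively.

\subsection{Finite horizon}

Let $S(\A)$ and $R(\A)$ be the payoffs of the sender and the receiver from position $\A$ onward under the regular strategy profile, discounted to the preceding period. Both are zero when no candidate is left. At a contested position, the players' opportunity costs of hiring are
\[
z=S(\A^0)-S(\A^1)\qquad\text{and}\qquad r=R(\A^0)-R(\A^1).
\]
We have $z\ge0$ because $\A^1\subseteq\A^0$. The sender strictly prefers hiring above the threshold $\beta=f^{-1}(\min\{z,f(1)\})$, and passing below it. So his optimal rule is unique up to null sets, and
\begin{equation}\label{eq:rec}
S(\A)=\delta\Big[S(\A^1)+\beta z+\int_\beta^1f\Big],\qquad
R(\A)=\delta\Big[R(\A^1)+\beta r+\int_\beta^1g\Big].
\end{equation}
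By backward induction, all these quantities are continuous in $\delta$.

\begin{definition}
A contested position with $0<\beta<1$ is \emph{sound} if $V(\beta)<r<W(\beta)$. It is \emph{broken} if $r<V(\beta)$ or $r>W(\beta)$.
\end{definition}

\begin{prop}\label{prop:back}
Let the horizon be finite.
\begin{itemize}
\item[{[1]}] If all contested positions are sound, the regular strategy profile is the unique responsive PBE.
\item[{[2]}] If some position is broken, and all contested positions that can follow it are sound, there is no responsive PBE.
\end{itemize}
\end{prop}

\begin{proof}
The sender's regular strategy is a best response to obedience after every history. Suppose that he uses a threshold $\beta\in(0,1)$ now and that later play is regular. Then the receiver's gain from hiring rather than passing is
\begin{equation}\label{eq:gain}
W(\beta)-r\ \text{ after }m_h,\qquad V(\beta)-r\ \text{ after }m_p,
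\end{equation}
whatever he believes about past states. If all contested positions are sound, the one-shot deviation principle shows that the regular strategy profile is a PBE.

Now take any responsive PBE and a sound or broken position $\A$. Suppose that play is regular after every history leading to a position that can follow $\A$. At any history leading to $\A$, the sender's gain from sending $m_h$ rather than $m_p$ is a positive multiple of $f(\theta^t)-z$. So he uses the threshold $\beta$, both messages have positive probability, and \eqref{eq:gain} applies.

If $\A$ is sound, the receiver must obey, so play is regular at $\A$ too. Backward induction gives [1]. In the situation of [2], it shows that play is regular after the broken position. At that position the two gains in \eqref{eq:gain} are nonzero and have the same sign, which contradicts responsiveness.
\end{proof}

\subsection{Infinite horizon}

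Let $S_j$ and $R_j$ be the payoffs under the regular strategy profile with $j$ vacancies, again discounted to the preceding period. Thus $S_0=R_0=0$. Write
\[
\rho=\frac{1-\delta}{\delta},\qquad r_j=R_j-R_{j-1},\qquad
\Phi(x)=\int_x^1\big(f(\theta)-f(x)\big)\,d\theta=\int_x^1(1-\theta)\,df(\theta).
\]
Put $\beta_0=1$, and define $\beta_j\in(0,\beta_{j-1})$ by
\begin{equation}\label{eq:beta}
\rho f(\beta_j)=\int_{\beta_j}^{\beta_{j-1}}(1-\theta)\,df(\theta).
\end{equation}
There is exactly one solution, since the left side increases from zero and the right side decreases to zero.

\begin{prop}\label{prop:inf}
In the infinite horizon game, the sender's optimal threshold with $j$ vacancies is $\beta_j$, and
\begin{equation}\label{eq:R}
\rho R_j=(1-\beta_j)\big(W(\beta_j)-r_j\big).
\end{equation}
The regular strategy profile is a PBE if and only if $r_j\ge V(\beta_j)$ for $j=1,\dots,k$.
\end{prop}

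\begin{proof}
The Bellman equations $S_j=\delta\int_0^1\max\{S_j,f+S_{j-1}\}$ have a unique solution, by contraction. By \eqref{eq:beta}, the numbers $S_j=\Phi(\beta_j)/\rho$ satisfy $S_j-S_{j-1}=f(\beta_j)$, and so they solve these equations. Next,
\[
R_j=\delta\big[\beta_jR_j+(1-\beta_j)(R_{j-1}+W(\beta_j))\big],
\]
which rearranges to \eqref{eq:R}. As $R_j>0$, we always have $r_j<W(\beta_j)$. The last assertion follows from \eqref{eq:gain} and the one-shot deviation principle.
\end{proof}

\section{The limits of obedience, finite horizon}\label{sec:fin}

We start with the constraints to which the conclusion of \cite{AFSV} extends.

\begin{theorem}\label{thm:quota}
Let the horizon be finite, and let $\I$ be a direct sum of cumulative quotas, each with respect to the arrival order within its group. For all admissible $f$ and $g$ there is $D<1$ such that, for every $\delta\in[D,1]$, the regular strategy profile is the unique responsive PBE.
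\end{theorem}

Our main result says that, if the conclusion is to hold in every arrival order, then almost nothing beyond separate caps is allowed.

\begin{theorem}\label{thm:char}
Let the horizon be finite and $\delta=1$. For every constraint $\I$, the following statements are equivalent.
\begin{itemize}
\item[{[1]}] For every arrival order and all admissible $f,g$, the regular strategy profile is the unique responsive PBE.
\item[{[2]}] For every arrival order and all admissible $f,g$, a responsive PBE exists.
\item[{[3]}] For every arrival order and all admissible $f,g$, the regular strategy profile is a Nash equilibrium.
\item[{[4]}] $\I$ has no minor isomorphic to $M_0$, $M_1$, $M_2$, $M_3$, $M_1^*$, $M_2^*$ or $M_3^*$.
\item[{[5]}] $\I$ is a direct sum of uniform matroids and copies of $Q$.
\end{itemize}
\end{theorem}

Soundness and brokenness are strict inequalities, so the games without a responsive PBE that we construct have none for $\delta$ close to one either. The next theorem shows that the incentive to disobey can be large.

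\begin{theorem}\label{thm:factor}
Let $\delta=1$, $T=2m+1\ge5$ and $\gamma<(T+1)/4$. Let candidate $1$ form a department by himself, and let the others form two departments of size $m$. At most two candidates may be hired, from different departments. There are admissible $f,g$ such that, in the regular strategy profile, $m_p$ is sent at period $1$ with positive probability, and the following holds. Conditional on this message, hiring candidate $1$ and obeying afterwards gives the receiver more than $\gamma$ times his payoff from obeying throughout.
\end{theorem}

The linear order is best possible. After $m_p$, no strategy gives the receiver more than $T\int_0^1g$. Obedience leads to at least one more hire, and so gives him at least $\int_0^1g$.

\section{The limits of obedience, infinite horizon}\label{sec:inf}

Without discounting, a cap of any size is harmless. With discounting, its size matters. For $x\in(0,1)$, define
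\[
J(x)=\frac{f(x)}{1-x}\int_x^1\frac{g(\theta)}{f(\theta)}\,d\theta,\qquad
Y(x)=\int_x^1\frac{1-\theta}{f(\theta)}\,df(\theta),
\]
and put $Y(1)=0$. We will show that, with about $Y(x)/(1-\delta)$ vacancies, the sender's threshold is close to $x$ and the receiver values the marginal vacancy at about $J(x)$.

\begin{theorem}\label{thm:inf}
Consider the infinite horizon game with admissible $f,g$, and fix $x\in(0,1)$. There is $D<1$ such that the following holds for every $\delta\in[D,1)$.
\begin{itemize}
\item[{[1]}] If $J>V$ on $[x,1)$, the regular strategy profile is a PBE for every $k\le\delta Y(x)/(1-\delta)$. If $\inf_{(0,1)}J/V>1$, it is a PBE for every $k$.
\item[{[2]}] If $J(x)<V(x)$, the regular strategy profile is not a PBE for any $k\ge Y(x)/(1-\delta)$.
\item[{[3]}] If $(1-x)\big(W(x)-J(x)\big)<\big(1-e^{-Y(x)}\big)V(1)$ and $k\ge Y(x)/(1-\delta)$, no Nash equilibrium gives the sender his optimum. This remains true with any set of messages.
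\end{itemize}
\end{theorem}

\section{Examples}\label{sec:ex}

In the first three examples $\delta=1$. They provide payoff functions for which the initial positions of $M_0,\dots,M_3$ are broken.

\begin{example}\label{ex:0}
Consider $M_0$ with $f(\theta)=\theta^n$, where $n\ge2$, and $g(\theta)=\sqrt\theta$. Passing on candidate $1$ makes the other two costless, and hiring him blocks them. So $z=2/(n+1)\in(0,1)$ and $r=4/3>g(1)$. The initial position is broken.\qed
\end{example}

The next two examples use step functions, and the threshold is the point where $f$ jumps over $z$. Lemma \ref{lem:step} transfers the conclusions to admissible functions. We write $(v_n,w_n)$ for the pair $(S,R)$ when one out of $n$ candidates is to be hired. All entries follow from \eqref{eq:rec} and the additivity of payoffs over direct sums (Lemma \ref{lem:sum}).

\begin{example}\label{ex:12}
On the intervals $[0,0.1)$, $[0.1,0.9)$ and $[0.9,1]$, let $f$ take the values $0,219,248$, and let $g$ take the values $0,0,10$. Then
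\[
(v_1,\dots,v_4)=(200,\ 220,\ 222.8,\ 225.32),\qquad(w_1,\dots,w_4)=(1,\ 1.1,\ 1.99,\ 2.791).
\]
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
position & $(S,R)$ after passing & $(S,R)$ after hiring & $z$ & $\beta$ & $r$\\
\hline
$M_1=\mathsf{abbcc}$ & $(440,\ 2.2)$ & $(225.32,\ 2.791)$ & $214.68$ & $0.1$ & $-0.591$\\
\hline
$\mathsf{bcd}$ & $(400,\ 2)$ & $(220,\ 1.1)$ & $180$ & $0.1$ & $0.9$\\
$\mathsf{bbcd}$ & $(438,\ 2.19)$ & $(220,\ 1.1)$ & $218$ & $0.1$ & $1.09$\\
$M_2=\mathsf{abbcd}$ & $(441.8,\ 2.209)$ & $(225.32,\ 2.791)$ & $216.48$ & $0.1$ & $-0.582$\\
\hline
\end{tabular}
\end{center}
At both $M_1$ and $M_2$ we have $r<0=V(\beta)$, so these positions are broken. In $M_1$, passing leaves two short searches, in which the sender settles for an average candidate. Hiring leaves one longer search, in which he holds out for a top candidate. The receiver prefers the latter, even when the candidate he must hire to get it is worthless.\qed
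\end{example}

\begin{example}\label{ex:3}
On the intervals $[0,0.1)$, $[0.1,0.5)$ and $[0.5,1]$, let $f$ take the values $0,80,100$, and let $g$ take the values $0,80,80$. Then $(v_1,v_2,v_3)=(82,\,91,\,95.5)$ and $(w_1,w_2,w_3)=(72,\,76,\,78)$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
position & $(S,R)$ after passing & $(S,R)$ after hiring & $z$ & $\beta$ & $r$\\
\hline
$\mathsf{baac}$ & $(173,\ 148)$ & $(95.5,\ 78)$ & $77.5$ & $0.1$ & $70$\\
$M_3=\mathsf{abaac}$ & $(185.25,\ 157)$ & $(91,\ 76)$ & $94.25$ & $0.5$ & $81$\\
\hline
\end{tabular}
\end{center}
At $M_3$ we have $r=81>80=W(\beta)$, so this position is broken. The receiver would turn down even the best possible first candidate.\qed
\end{example}

\begin{example}\label{ex:inf}
Consider the infinite horizon with $f(\theta)=\theta^p$ and $g(\theta)=\theta^q$, where $p,q>0$. Then
\[
\frac{J(x)}{V(x)}=\frac{q+1}{1-x}\int_x^1\Big(\frac x\theta\Big)^{p-q}d\theta.
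\]
If $p\le q$, this ratio is at least $q+1$. If $p>q$, it tends to zero as $x\to0$, by dominated convergence. So Theorem \ref{thm:inf} gives statement (iv) of the introduction.

Now let $p=2$ and $q=1$. For one vacancy, obedience holds above $\delta\approx0.366$ \cite[Example 2]{AFSV}. We have
\[
V(x)=\frac x2,\qquad J(x)=\frac{x^2\ln(1/x)}{1-x},\qquad Y(x)=2(x-1-\ln x).
\]
The sign of $J-V$ is that of $2x\ln(1/x)-1+x$. This function is strictly concave, tends to $-1$ at $0$, and vanishes with negative slope at $1$. So it has one root $x^*\approx0.2847$ in $(0,1)$, and it is negative below $x^*$ and positive above it. Let $K(\delta)$ be the largest $k$ for which the regular strategy profile is a PBE. Applying parts [1] and [2] of Theorem \ref{thm:inf} on either side of $x^*$ gives
\[
\lim_{\delta\to1}(1-\delta)K(\delta)=Y(x^*)\approx1.082.
\]
The condition in part [3] reduces to $1+2\ln(1/x)>e^{2(1-x)}$. At $x=e^{-3}$ the left side is $7$ and the right side is below $6.7$. Since $Y(e^{-3})=4+2e^{-3}<4.1$, statement (v) follows.\qed
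\end{example}

\section{Concluding remarks}\label{sec:conclude}

Ordinal agreement alone does not explain the obedience found in \cite{AFSV}. Under quotas, an extra vacancy is worth to the receiver something between an average rejected candidate and an average recommended one. Under other matroids it can be worth less than nothing, or more than the best candidate.

Responsiveness matters in Theorem \ref{thm:char}. For a matroid and $\delta=1$, the sender's optimum can be sustained by switching to babbling forever after any disobedience. Indeed, the number of hires is fixed, a recommended hire is worth at least $V(1)$ to the receiver, and any other hire is worth at most $V(1)$. So among matroids, Theorem \ref{thm:char} identifies those for which no such threat is ever needed. Part [3] of Theorem \ref{thm:inf} shows that, with discounting, threats may not help at all.

We have not classified the constraints that guarantee obedience in one fixed arrival order. By Theorem \ref{thm:quota} this class is strictly larger. For instance, $\mathsf{bbacc}$ is a cumulative quota, although it is a reordering of $M_1$.

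\section{The proofs}\label{sec:proofs}

\subsection{The proof of Theorem \ref{thm:quota}}\label{sec:pquota}

By Proposition \ref{prop:back} and continuity in $\delta$, it suffices to show that all contested positions are sound when $\delta=1$. By Lemma \ref{lem:sum}, we may assume that $\I$ is a single cumulative quota, with bases $\B$.

Let $L_t=\{|B\cap\{1,\dots,t\}|:B\in\B\}$ for $t=0,\dots,T$. The counts that can be reached by period $t$ within the bounds form an interval of integers, by forward induction. The counts from which the bounds can still be met form an interval too, by backward induction. So their intersection $L_t$ is an interval.

The position after period $t$ depends only on the number $j\in L_t$ of hires so far. Write $S_t(j)$ and $R_t(j)$ for its payoffs. From $j\in L_{t-1}$, the available moves lead to those of $j$ and $j+1$ that lie in $L_t$. When $j,j+1\in L_t$, put
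\[
z_t(j)=S_t(j)-S_t(j+1),\qquad r_t(j)=R_t(j)-R_t(j+1).
\]
The opportunity costs at every contested position have this form. So it suffices to prove the following statements for every $t$.
\begin{itemize}
\item[{[a]}] $z_t(j)=f(\beta_t(j))$ for numbers $\beta_t(j)\in(0,1)$ that strictly increase in $j$.
\item[{[b]}] $V(\beta_t(j))<r_t(j)<W(\beta_t(j))$.
\end{itemize}
For $t=T$ there is nothing to prove, as $L_T$ is a singleton. Assume both statements for $t$, and let $j,j+1\in L_{t-1}$. The interval $L_t$ meets both $\{j,j+1\}$ and $\{j+1,j+2\}$, so it contains $j+1$. Let $a=\beta_t(j)$ if $j\in L_t$, and $a=0$ otherwise. Let $b=\beta_t(j+1)$ if $j+2\in L_t$, and $b=1$ otherwise. These are the thresholds used at period $t$ after $j$ and $j+1$ hires, and $a<b$.

\textbf{Item [a].} We have
\begin{align*}
S_{t-1}(j)&=S_t(j+1)+af(a)+\int_a^1f,\\
S_{t-1}(j+1)&=S_t(j+1)-(1-b)f(b)+\int_b^1f.
\end{align*}
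Hence $z_{t-1}(j)=af(a)+\int_a^bf+(1-b)f(b)$, which lies strictly between $f(a)$ and $f(b)$. So $\beta=\beta_{t-1}(j)$ satisfies $a<\beta<b$. If also $j+2\in L_{t-1}$, this gives $\beta_{t-1}(j)<\beta_t(j+1)<\beta_{t-1}(j+1)$.

\textbf{Item [b].} The same subtraction for the receiver gives
\[
r_{t-1}(j)=a\,r_t(j)+\int_a^bg+(1-b)\,r_t(j+1),
\]
where a term with coefficient zero is omitted. By [b] for $t$,
\begin{align*}
r_{t-1}(j)&\le aW(a)+\int_a^bg+\int_b^1g=W(a)<W(\beta),\\
r_{t-1}(j)&\ge\int_0^ag+\int_a^bg+(1-b)V(b)=V(b)>V(\beta).
\end{align*}
This completes the induction.\qed

\subsection{The proof of Theorem \ref{thm:char}}

Clearly [1] implies [2] and [3]. We prove the remaining implications in three steps.

\textbf{Step 1.} If [5] holds, all contested positions are sound, for every order and all admissible $f,g$. Hence [5] implies [1].

Proof of step 1. By Lemma \ref{lem:sum} we may consider one summand. Uniform matroids are covered by Section \ref{sec:pquota}, so consider $Q$ in any order.

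If the first candidate belongs to the forbidden pair, passing leaves a choice of two out of three. Hiring leaves a choice of one out of two, and a blocked candidate. If he does not belong to the pair, passing leaves a choice of one out of two, and a costless candidate. Hiring leaves a choice of one out of three.

These four positions are direct sums of uniform matroids. So all later contested positions are sound, and by Lemma \ref{lem:sum} the payoffs at these four positions do not depend on the order of the last three candidates. The initial position therefore has the same $\beta$ and $r$ as that of $\mathsf{aabc}$ or that of $\mathsf{bcaa}$. Both are cumulative quotas: two hires in total, with at most one, respectively at least one, in the first two periods. So the initial position is sound too.

\textbf{Step 2.} If [4] fails, then [2] and [3] fail.

Proof of step 2. Let $M=\{B\subseteq F:B\cup C\in\I\}$ be one of the seven minors. Let the candidates in $C$ arrive first and those in $F$ last. Order $F$ as in the definition of $M_i$, using the same order for $M_i^*$. Hiring $C$ and then passing until $F$ arrives leads to the position $M$. A costless candidate may be hired on the way, but this does not change the next position.

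There are admissible $f,g$ for which $M$ is broken. For $M_0$, use Example \ref{ex:0} with $n=T$. For $M_1,M_2,M_3$, use Examples \ref{ex:12} and \ref{ex:3} with Lemma \ref{lem:step}. For their duals, apply Lemma \ref{lem:dual} to the resulting functions.

No contested position follows $M_0$. A position that follows one of the other six minors is a matroid on at most four candidates. It satisfies [5] by Lemma \ref{lem:minor}, so it is sound if contested. By Proposition \ref{prop:back}, statement [2] fails.

By Lemma \ref{lem:int}, the regular strategy profile reaches $M$ with positive probability. By \eqref{eq:gain}, the receiver gains there by disobeying a message that has positive probability. So [3] fails.

\textbf{Step 3.} Statement [4] implies [5].

Proof of step 3. Suppose that $\I$ is not a matroid. Among the pairs $B,B'\in\I$ with $|B|<|B'|$ that violate the matroid axiom, choose one with $|B\setminus B'|$ minimal. Since $\I$ is closed under subsets, there is $a\in B\setminus B'$. Put $C=B\setminus\{a\}$. By minimality, some $b\in B'\setminus C$ can be added to $C$. By minimality again, a further $c\in B'$ can be added to $C\cup\{b\}$. Both lie in $B'\setminus B$, so neither can be added to $B=C\cup\{a\}$. The minor on $\{a,b,c\}$ determined by $C$ is thus $M_0$, contrary to [4].

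So $\I$ is a matroid. It is the direct sum of its connected components, and each of them is a minor of $\I$. By [4] and Lemma \ref{lem:minor}, each component is uniform or isomorphic to $Q$.\qed

\subsection{The proof of Theorem \ref{thm:factor}}

Let $0<\veps<1/2$. On the intervals $[0,\veps)$, $[\veps,1-\veps)$ and $[1-\veps,1]$, let $f$ take the values $0,\,1,\,1+\veps^{m-1}$, and let $g$ take the values $0,\,0,\,1/\veps$. Define $v_n$ and $w_n$ as in Section \ref{sec:ex}. Then $v_0=0$ and $v_n=\int_0^1\max\{f,v_{n-1}\}$. This sequence increases and stays strictly below $\max f$, which is less than $2$.

As long as $v_{n-1}\le1$, we have $1-v_n=\veps(1-v_{n-1})-\veps^m$, and so
\[
1-v_n=\veps^n-\veps^m(1+\veps+\dots+\veps^{n-1}).
\]
This is positive for $n<m$ and negative for $n=m$. The threshold for the opportunity cost $v_n$ is therefore $\veps$ for $1\le n<m$, and $1-\veps$ for $n\ge m$. By \eqref{eq:rec},
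\[
w_1=1,\qquad w_{n+1}=1+\veps w_n\quad(n<m),\qquad w_{n+1}=1+(1-\veps)w_n\quad(n\ge m).
\]
As $\veps\to0$, we get $w_m\to1$ and $w_{2m}\to m+1$.

At period $1$ we have $z=2v_m-v_{2m}>0$, so $m_p$ has positive probability. After this message, obedience gives the receiver $2w_m$, and hiring gives him at least $w_{2m}$. The ratio $w_{2m}/(2w_m)$ tends to $(m+1)/2=(T+1)/4$. Fix $\veps$ for which it exceeds $\gamma$. By Lemma \ref{lem:step}, applied to the two positions at period $2$, both strict inequalities persist for suitable admissible functions.\qed

\subsection{The proof of Theorem \ref{thm:inf}}

Write $f_j=f(\beta_j)$, and put
\[
\eta=\frac{f_1}{f_0},\qquad d_j=\frac{1-\beta_j}{1-\beta_j+\rho}\quad(j\ge1).
\]
As $\delta\to1$, we have $\Phi(\beta_1)=\rho f_1\to0$. Hence $\beta_1\to1$ and $\eta\to1$. The first three steps give estimates that are uniform in $j$.

\textbf{Step 1.} For all $j\ge1$, we have $\eta\le f_j/f_{j-1}\le d_j\le f_{j+1}/f_j$.

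Proof of step 1. Bounding the integrand in \eqref{eq:beta}, for $j$ and for $j+1$, gives
\[
\rho f_j\le(1-\beta_j)(f_{j-1}-f_j),\qquad\rho f_{j+1}\ge(1-\beta_j)(f_j-f_{j+1}).
\]
These rearrange to the last two inequalities. In particular, $f_j/f_{j-1}$ is nondecreasing in $j$, which gives the first.

\textbf{Step 2.} For all $j\ge1$, we have $\eta J(\beta_j)\le r_j\le J(\beta_j)/\eta$.

Proof of step 2. Put $y_j=(1-\beta_j)r_j$ and $y_0=0$. Equation \eqref{eq:R} reads $\rho R_j=\int_{\beta_j}^1g-y_j$. Subtracting consecutive equations gives $\rho r_j+y_j=y_{j-1}+\int_{\beta_j}^{\beta_{j-1}}g$, and the left side equals $y_j/d_j$. Hence
\[
y_j=\sum_{i=1}^jd_id_{i+1}\cdots d_j\int_{\beta_i}^{\beta_{i-1}}g.
\]
For $\theta\in[\beta_i,\beta_{i-1}]$, step 1 gives
\[
\eta\,\frac{f_j}{f(\theta)}\le\frac{f_j}{f_{i-1}}\le d_i\cdots d_j\le\frac{f_{j+1}}{f_i}\le\frac1\eta\,\frac{f_j}{f(\theta)}.
\]
Multiply by $g(\theta)$, integrate, sum over $i$ and divide by $1-\beta_j$.

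\textbf{Step 3.} For all $j\ge1$, we have $\eta\rho j\le Y(\beta_j)\le\rho j$.

Proof of step 3. By \eqref{eq:beta}, the difference $Y(\beta_i)-Y(\beta_{i-1})$ lies between $\rho f_i/f_{i-1}$ and $\rho$. Use step 1 and sum over $i$.

\textbf{Step 4.} We prove [1] and [2].

Proof of step 4. The ratio $J/V$ is continuous, and it tends to $g(1)/V(1)>1$ at $1$. So if $J>V$ on $[x,1)$, then $\eta J\ge V$ on $[x,1)$ for all $\delta$ close to one. If $j\le Y(x)/\rho$, step 3 gives $\beta_j\ge x$, because $Y$ is strictly decreasing. Step 2 then gives $r_j\ge V(\beta_j)$. If $\inf J/V>1$, the same holds for all $j$. So [1] follows from Proposition \ref{prop:inf}.

Now let $n=\lfloor Y(x)/\rho\rfloor$, so that $n\le Y(x)/(1-\delta)$. As $\delta\to1$, step 3 gives $Y(\beta_n)\to Y(x)$. With step 2, we obtain
\begin{equation}\label{eq:lim}
\beta_n\to x,\qquad r_n\to J(x),\qquad\delta^n\to e^{-Y(x)}.
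\end{equation}
If $J(x)<V(x)$, then $r_n<V(\beta_n)$ for all $\delta$ close to one, and Proposition \ref{prop:inf} gives [2].

\textbf{Step 5.} We prove [3].

Proof of step 5. With $n$ vacancies, the receiver can ignore all messages and hire the next $n$ candidates. Discounted to the preceding period, this gives him $N=V(1)(1-\delta^n)/\rho$. By \eqref{eq:R} and \eqref{eq:lim},
\[
\rho R_n\to(1-x)\big(W(x)-J(x)\big),\qquad\rho N\to\big(1-e^{-Y(x)}\big)V(1).
\]
So $N>R_n$ for all $\delta$ close to one. Fix such a $\delta$ and any $k\ge n$.

Take any set of messages and any strategy profile that gives the sender his optimum. By the Bellman equations, the sender's shortfall under a profile is the expected discounted sum of $|f(\theta^t)-f(\beta_j)|$ over the periods at which the decision departs from the threshold rule, where $j$ is the current number of vacancies. So, almost surely, all decisions under this profile follow the thresholds $\beta_j$.

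In particular, exactly $n$ vacancies remain after some almost surely finite first period $\tau$, with $\tau=0$ if $k=n$. The receiver observes $\tau$. If he follows his strategy until $\tau$ and then hires the next $n$ candidates, he gains $\mathbb{E}[\delta^{\tau-1}](N-R_n)>0$. The profile is therefore not a Nash equilibrium.\qed

\section*{Appendix: Auxiliary lemmas}

Throughout the appendix, the horizon is finite and $\delta=1$.

\begin{lemma}\label{lem:sum}
The payoffs $S$ and $R$ are additive over direct sums. At a contested position, $z$, $\beta$ and $r$ equal their values in the summand that contains the current candidate.
\end{lemma}

\begin{proof}
Use induction on the number of remaining candidates. The current candidate is blocked or costless exactly when he is so in his own summand, and then additivity is immediate. At a contested position, the other summands are the same in $\A^0$ and $\A^1$, so their payoffs cancel in $z$ and $r$. Additivity at $\A$ follows from \eqref{eq:rec}.
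\end{proof}

\begin{lemma}\label{lem:dual}
Let $\A$ be a matroid that is a contested position. Give $\A^*$ the same order and the admissible functions $f^*(\theta)=f(1)-f(1-\theta)$ and $g^*(\theta)=g(1)-g(1-\theta)$. Then $\A^*$ is contested, $z^*=f(1)-z$ and $r^*=g(1)-r$. If $\A$ is broken, so is $\A^*$.
\end{lemma}

\begin{proof}
Consider any matroid $M$ on $n$ candidates, and let $k^*$ be the rank of $M^*$. Replace each state $\theta$ by $1-\theta$ and reverse each decision. This is a bijection between the rules that select a basis $B$ of $M$ and the rules that select a basis of $M^*$. We have
\[
\sum_{t\notin B}f^*(1-\theta^t)=\sum_{t\in B}f(\theta^t)+k^*f(1)-\sum_{t}f(\theta^t),
\]
and likewise for $g$. So the sender's optimal rules correspond, and
\[
S^*(M^*)=S(M)+k^*f(1)-n\int_0^1f,\qquad R^*(M^*)=R(M)+k^*g(1)-n\int_0^1g.
\]
Duality exchanges loops with coloops and deletion with contraction. So $\A^*$ is contested, passing leads to $(\A^1)^*$, and hiring leads to $(\A^0)^*$, whose rank is smaller by one. The formulas for $z^*$ and $r^*$ follow. Finally, if $0<\beta<1$, then $\beta^*=1-\beta$, $V^*(\beta^*)=g(1)-W(\beta)$ and $W^*(\beta^*)=g(1)-V(\beta)$.
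\end{proof}

\begin{lemma}\label{lem:int}
If $\I$ is a matroid, or if $f(\theta)=\theta^T$, then $0<\beta<1$ at every contested position.
\end{lemma}

\begin{proof}
Use induction on the number of remaining candidates. In the first case, the induction runs over all matroids and all admissible $f$ at once. Let $\A$ be contested, and take a maximal set $B$ of $\A^0$ with $B\notin\A^1$.

Along the path from $\A^0$ that selects $B$, no member of $B$ is blocked. No other candidate is costless, since $B$ is maximal. By the induction hypothesis, the optimal rule for $\A^0$ selects $B$ with positive probability. This rule is the only optimal one up to null sets, even if passing on costless candidates is allowed. The optimal rule for $\A^1$ is feasible for $\A^0$ and never selects $B$. Hence $z>0$.

For a matroid, the same argument applied to $\A^*$ gives $z<f(1)$, by Lemma \ref{lem:dual}. For $f(\theta)=\theta^T$, we have $z\le T\int_0^1f<1=f(1)$.
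\end{proof}

\begin{lemma}\label{lem:step}
Let $f,g$ be nonnegative, nondecreasing step functions. Suppose that, at every contested position from $\A$ onward, $z$ lies strictly between two consecutive values of $f$. Then there are admissible $f_n\to f$ and $g_n\to g$ in $L^1$ for which $S$ and $R$ converge, at every position from $\A$ onward, to their values for $f,g$. At the contested positions, so do $\beta$, $V(\beta)$ and $W(\beta)$.
\end{lemma}

\begin{proof}
Replace the jumps by steep linear pieces, start linearly from zero, and add $\theta/n$. The resulting functions are admissible, and they converge in $L^1$ and at all interior continuity points. The sender's values differ by at most $T\|f_n-f\|_1$, so $S$ and $z$ converge. At a contested position, take interior continuity points $x<\beta<y$. Then $f(x)<z<f(y)$, so the threshold for $f_n$ eventually lies in $(x,y)$. Thus the thresholds converge to $\beta\in(0,1)$. The convergence of $V(\beta)$ and $W(\beta)$ follows, and that of $R$ follows from \eqref{eq:rec} by backward induction.
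\end{proof}

A matroid is \emph{connected} if it is not a direct sum over two nonempty groups. We use Tutte's theorem \cite[Theorem 4.3.1]{Oxley}: if $M$ is connected and $e$ is any element, then the deletion $M\backslash e$ or the contraction $M/e$ is connected. The next lemma is elementary matroid theory, and we include a proof for completeness.

\begin{lemma}\label{lem:minor}
Let $M$ be a connected matroid on $n$ elements that is not uniform. If $n\le4$, then $M$ is isomorphic to $Q$. If $n\ge5$, then $M$ has a minor isomorphic to $M_1$, $M_2$, $M_3$ or one of their duals.
\end{lemma}

\begin{proof}
The matroid $M$ has no loops or coloops. As it is not uniform, its rank $k$ satisfies $2\le k\le n-2$. If $n\le5$, then $M$ or $M^*$ has rank two. A connected matroid of rank two is determined by its parallel classes (departments), and it has at least three of them. If it is not uniform, their sizes are $(2,1,1)$ for $n=4$, and $(2,2,1)$, $(2,1,1,1)$ or $(3,1,1)$ for $n=5$. These matroids are $Q$, $M_1$, $M_2$ and $M_3$.

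For $n\ge6$, it suffices to find a connected minor on $n-1$ elements that is not uniform. Suppose there is none. This supposition is invariant under duality, so we may assume $k\le n-3$.

Let $X$ be a set of size $k$ that is not a basis. For every $e\notin X$, the matroid $M\backslash e$ is not uniform, so it is disconnected. By Tutte's theorem $M/e$ is connected, so it is uniform. Hence every set of size $k$ that contains $e$ is a basis of $M$. It follows that $X$ is the only set of size $k$ that is not a basis.

Fix $e\notin X$, and take elements $x$ and $y$ in different components of $M\backslash e$. All bases of $M\backslash e$ meet the component of $x$ in the same number of elements. So for each set $Z$ of size $k-1$ that avoids $e,x,y$, at least one of $Z\cup\{x\}$ and $Z\cup\{y\}$ is not a basis. There are $\binom{n-3}{k-1}\ge2$ such sets $Z$. This contradicts the uniqueness of $X$.
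\end{proof}

\end{document}
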